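# Approximating Distributions by Generative Networks in Maximum Mean Discrepancy: Sharp Bounds and the Role of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a ReLU generator of width $W$ and depth $L$ can approximate distributions on $\mathbb R^d$ in maximum mean discrepancy (MMD). Yang, Li and Wang proved the bound $160\sqrt{d/(W^2L)}$ for kernels bounded by one. We show that its order is optimal and find the exact constant: for the Gaussian, Laplacian and inverse multiquadric kernels, the worst-case error is $(\frac12+o(1))\sqrt{d/(W^2L)}$ as $W,L\to\infty$. We then quantify the additional gain from depth when the target has bounded support. On the unit cube, with $L$ at most polynomial in $W$, the error has order $(W^2L^2\log W)^{-s/d}$ for Matérn kernels of order $s$. For the Gaussian kernel it decays faster than any power, with a phase transition at $L^{d-1}\asymp W^2$. The lower bounds allow unbounded weights and arbitrary source distributions.

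## 1 Introduction

A generative network represents a distribution as the image $\phi_\#\nu$ of a simple source $\nu$ under a neural network $\phi$ [3]. A common training loss is the maximum mean discrepancy [4, 5, 6], whose discriminator is the unit ball of a reproducing kernel Hilbert space. For targets supported in $\mathcal X\subseteq\mathbb R^d$, no training method can guarantee an error below
$$
\mathcal E(\mathcal X):=\sup_{\mu(\mathcal X)=1}\ \inf_{\phi\in\mathcal{NN}(W,L)}\mathrm{MMD}(\mu,\phi_\#\nu).
$$

Yang's thesis [1, Theorem 5.15], based on joint work with Li and Wang [2], bounds this quantity with no assumption on the target. For an absolutely continuous source on $\mathbb R$, a kernel bounded by one, $W\ge 7d+1$ and $L\ge2$, it gives
$$
\mathcal E(\mathbb R^d)\le160\sqrt{d/(W^2L)}.\tag{1.1}
$$
Here depth matters only through the number of parameters, which has order $W^2L$. For Hölder functions, bit extraction replaces $W^2L$ by $W^2L^2\log W$ [7, 8, 9, 10], so one might expect the same improvement in (1.1).

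We show that the answer depends on the precision with which the target must be described. A generator can store about $W^2L$ real numbers, or about $W^2L^2\log W$ bits. The second resource helps only when each number needs fewer than $L\log W$ bits.

### 1.1 Main contributions

**(1) Optimality of (1.1) and the exact constant.** For any generator with $P$ parameters and any source, we construct targets showing that $\mathcal E(\mathbb R^d)\ge\frac12\sqrt{d/P}$. We also construct generators that attain this bound asymptotically (Theorem 4.1).

**(Related works)** Upper bounds in MMD appear in [1, 2, 11], and approximation in Wasserstein distance is studied in [2, 12, 13]. We know of no earlier lower bound matching (1.1). Our dimension count follows Sontag [14] and the discussion after [1, Lemma 4.1]. Siegel [15] found that depth gives no saving in interpolation at exponentially close inputs. Known interpolation schemes [16, 17] use a constant fraction of the parameters to store data, whereas the exact constant requires a fraction $1-o(1)$.

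**(2) The effect of the support.** Theorem 4.2 gives the error on a large cube $[-R,R]^d$, with constants independent of $d$. It improves on (1.1) once $L\log W$ exceeds $\log R$. Theorem 5.1 gives the rates on the unit cube for Gaussian, inverse multiquadric and Matérn kernels.

**(Related works)** Combining [1] with kernel quadrature [19, 20] gives rates that depend only on $W^2L$. To go further we pack several integers into one weight, as in [8, 18]. Covering numbers for the Gaussian kernel were found by Kühn [21]. Turning such estimates into lower bounds requires counting network outputs on $M$ inputs, with $M$ superpolynomial in $P$. The usual count [8] has logarithm $PL\log M$, which is too large. Theorem 3.1 separates $L$ from $\log M$, using the classical idea of assigning each cell of an arrangement to at most $P$ constraints [22].

Section 2 constructs the networks and Section 3 bounds their complexity. Section 4 treats large supports, Section 5 treats the unit cube, and Section 6 lists what remains open.

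### 1.2 Preliminaries and notations

Let $\sigma(x)=\max\{x,0\}$. The class $\mathcal{NN}(W,L)$ consists of ReLU networks with $L$ hidden layers of at most $W\ge2$ neurons and unrestricted weights. A generator $\mathbb R^k\to\mathbb R^d$ in this class has
$$
P=(k+1)W+(L-1)W(W+1)+d(W+1)
$$
parameters. Our lower bounds involve $\ell:=\min\{W,\log(WL)\}$. Always $\ell\ge\log W$, and $\ell\asymp\log W$ if $L\le W^{O(1)}$ or $W=O(1)$. The constants $c,C>0$ may change from line to line.

For a positive definite kernel $K$ and a finite signed measure $\lambda$, put $\|\lambda\|^2=\iint K\,d\lambda\,d\lambda$. This is the squared norm of $\int K(x,\cdot)\,d\lambda(x)$ in the reproducing kernel Hilbert space, and $\mathrm{MMD}(\mu,\gamma)=\|\mu-\gamma\|$. The following assumption is in force throughout.

**Assumption 1.1.** $K(x,x)=1$, and there are $A\ge1$ and $a\in(0,1]$ such that, in the Euclidean distance,
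$$
\|\delta_x-\delta_y\|\le A|x-y|^a,\qquad |K(x,y)|\le A|x-y|^{-a}.
$$

The Gaussian kernel $e^{-|x-y|^2/2}$, the Laplacian kernel $e^{-|x-y|}$ and the inverse multiquadric kernel $(1+|x-y|^2)^{-1/2}$ satisfy this with $A=2$, $a=1/2$. It also holds for the Matérn kernel of order $s>d/2$, whose spectral density is proportional to $(1+|\xi|^2)^{-s}$. The Laplacian kernel is the case $s=(d+1)/2$.

The norm $\|\lambda\|$ is at most the total variation of $\lambda$. For independent $X_j\sim\mu$ and fixed weights $w_j$,
$$
\mathbb E\Big\|\sum_jw_j(\delta_{X_j}-\mu)\Big\|^2\le\sum_jw_j^2.\tag{1.2}
$$

We write $Z\sim\nu$. A source on $\mathbb R$ is *regular* if it has a finite first moment and a density of bounded variation. Uniform and Gaussian sources are regular.

## 2 Data Fitting and Sampling by Neural Networks

Call a map $g$ *realizable* with width $W$ and depth $L$ if there are $\phi_j\in\mathcal{NN}(W,L)$ such that, at each point of its domain, $\phi_j=g$ for all large $j$. For $g$ defined on $\mathbb R$, this implies $(\phi_j)_\#\nu\to g_\#\nu$ in total variation. It therefore suffices to construct realizable generators.

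Realizable maps can be composed and run in parallel. Two neurons can copy a real number, test its sign, or multiply it by a bit $e\in\{0,1\}$, because for large $\lambda$
$$
1_{\{z\ge0\}}=\sigma(\lambda z+1)-\sigma(\lambda z),\qquad ez=\sigma(z-\lambda(1-e))-\sigma(-z-\lambda(1-e)).
$$
We use two further facts, valid for $W,L\ge C$.

- **(F1)** A continuous piecewise linear function with at most $cW^2L$ breakpoints, constant near $\pm\infty$, lies in $\mathcal{NN}(W,L)$ [1, Lemma 4.1]. Hence right-continuous step functions with at most $cW^2L$ jumps are realizable.
- **(F2)** With $\beta-1$ sign tests per layer, the base-$\beta$ digits of a number can be removed one at a time from the top. Hence integer and fractional parts on $[0,T]$ are realizable with width $W$ and depth $O(1+\log T/\log W)$.

### 2.1 Data fitting

The first lemma shows that almost every weight can store one real number.

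**Lemma 2.1.** There is an absolute constant $C_0$ such that every map $i\mapsto y_i\in\mathbb R^r$ on $\{0,\dots,n-1\}$ is realizable with width $W$ and depth $L$, provided
$$
n\le\Big(1-\frac{C_0r}W-\frac{C_0}L\Big)\frac{W^2L}r .
$$

*Proof.* Let $D=rw$ be the largest multiple of $r$ with $D+r+C\le W$. We treat $n=hDw$ using depth $h+O(1+h/D)$, which implies the lemma.

Write $i=(lD+j)w+u$ with $0\le l<h$, $0\le j<D$ and $0\le u<w$. Computing $l,j,u,j^2,u^2$ takes $h+O(D)$ sign tests in a bounded number of rounds, hence $O(1+h/D)$ layers.

Define $D\times D$ matrices $Y_0,\dots,Y_{h-1}$, with indices starting at zero. In column $j$ of $Y_l$, rows $ur,\dots,ur+r-1$ contain $y_i-e_{j\bmod r}+M_0\mathbf 1$. Here $e_j$ denotes a standard basis vector, and $M_0$ makes all entries nonnegative.

Put $g_t=1_{\{l=t\}}$. For $t=0,\dots,h$, define $v_t\in\mathbb R^D$ by
$$
v_t(p)=\sigma\Big((Y_{t-1}v_{t-1})_p+g_t\big(1-(p-j)^2\big)-Mg_{t-1}\big(\lfloor p/r\rfloor-u\big)^2-M(1-g_t-g_{t-1})\Big),
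$$
omitting the first term when $t=0$. The argument is affine in $v_{t-1}$ and the six numbers $g_t,g_tj,g_tj^2,g_{t-1},g_{t-1}u,g_{t-1}u^2$. These are prepared by $O(1)$ neurons in each of the two preceding layers.

For large $M$, we have $v_t=0$ unless $t\in\{l,l+1\}$. Moreover $v_l=e_j$, and $v_{l+1}$ retains exactly the $u$-th group of rows of $Y_le_j$. Use $r$ further neurons to sum the entries of all the $v_t$ according to $p\bmod r$. The total is $y_i+M_0\mathbf 1$, and the output layer subtracts $M_0\mathbf 1$. ∎

Bit extraction increases the capacity when the data are short integers.

**Lemma 2.2.** Let $W\ge Cr$, $L\ge C$ and $b\ge\log W$. Every map $i\mapsto y_i\in\mathbb Z^r\cap[-e^b,e^b]^r$ on $\{0,\dots,n-1\}$ is realizable with width $W$ and depth $L$, provided
$$
n\le c\,\frac{W^2L}r\Big(1+\frac{L\log(W/r)}b\Big).
$$

*Proof.* Take $\beta=\lfloor c_1W/r\rfloor$ with $c_1$ small. After a shift, each entry has $h\le Cb/\log(W/r)$ digits in base $\beta$. Let $g=\lfloor c_1L/h\rfloor$. If $g\le1$, Lemma 2.1 applies directly.

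Otherwise, concatenate the digits of $g$ consecutive vectors, coordinate by coordinate. This gives $\lceil n/g\rceil$ packed vectors, at most a small constant times $W^2L/r$. Compute $\lfloor i/g\rfloor$ by (F1), and retrieve the packed vector by Lemma 2.1. Then remove its $gh\le c_1L$ digits by (F2), in all $r$ coordinates in parallel, accumulating those of word number $i\bmod g$. Each of the three stages fits in $L/3$ layers. ∎

### 2.2 Generating discrete distributions

Constants in this subsection depend only on $A$, $a$ and the regular source $\nu$.

**Lemma 2.3.** Let $W\ge Cr$, $L\ge C$ and $\log(WL)\le b\le cL\log(W/r)$. Let $\pi$ be a distribution on
$$
n\le c\,W^2L^2\log(W/r)/(rb)
$$
points of $\mathbb Z^r\cap[-e^b,e^b]^r$. There is a realizable map $g$ of width $W$ and depth $L$ such that $g_\#\nu$ is within $e^{-b}$ of $\pi\otimes\mathrm{Unif}[0,1)$ in total variation.

*Proof.* Let $T=\lceil Ce^b\rceil$, and let $p$ be the density of $\nu$. The fractional part $\{TZ\}$ has density $T^{-1}\sum_jp((j+u)/T)$ at $u$. This Riemann sum differs from $1$ by at most $1/T$ times the variation of $p$. Clipping $Z$ to $[-T,T]$ changes it with probability $O(1/T)$. Thus (F2) produces a variable $U\in[0,1)$ within $O(1/T)$ of uniform.

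If $U$ is uniform, then
$$
I=\lfloor nU\rfloor,\qquad V=\lfloor T\{nU\}\rfloor,\qquad U'=\{TnU\}
$$
are independent and uniform. Since $n\le(WL)^2$, these computations take $O(b/\log W)\le L/3$ layers.

By the alias method [24], any distribution on $n$ points can be written as
$$
\pi=\frac1n\sum_{i<n}\big(t_i\delta_{y_i}+(1-t_i)\delta_{y_i'}\big),\qquad t_i\in[0,1].
$$
Retrieve $(y_I,y'_I,\lfloor Tt_I\rfloor)$ by Lemma 2.2. Output $(y_I,U')$ if $V<\lfloor Tt_I\rfloor$, and $(y'_I,U')$ otherwise. The total error is $O(1/T)$. ∎

**Proposition 2.4.** Let $W\ge Cd$, $L\ge C$, $R\ge1$, $0<\epsilon\le1$ and $b=\log(RWL/\epsilon)$. If $\gamma$ is a distribution on
$$
n\le c\,\frac{W^2L}d\Big(1+\frac{L\log(W/d)}b\Big)
$$
points of $[-R,R]^d$, then $\inf_{\phi\in\mathcal{NN}(W,L)}\|\gamma-\phi_\#\nu\|\le\epsilon$.

*Proof.* Fix a small $c_1$. If $b\ge c_1L\log(W/d)$, then $n$ is at most a small constant times $W^2L/d$. A step function with jumps at quantiles of $\nu$, followed by Lemma 2.1, realizes $\gamma$ exactly. Otherwise, round the atoms to a grid of mesh $e^{-Cb}$, which costs at most $\epsilon/2$, and apply Lemma 2.3 with a constant multiple of $b$. ∎

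## 3 Complexity of Generative Networks

We now bound the number of distinguishable distributions that one architecture can generate. In the following count, the term $\log M$ is not multiplied by the depth.

**Theorem 3.1.** For $i=1,\dots,M$, let $F_i(\theta)$ be an output coordinate of $\phi_\theta\in\mathcal{NN}(W,L)$ at a fixed input $z_i$, and let $t_i\in\mathbb R$. As $\theta$ ranges over $\mathbb R^P$, the number of patterns $(1_{\{F_i(\theta)>t_i\}})_{i\le M}$ is at most
$$
(2M+1)^P\exp(CPL\ell).
$$

*Proof.* **Step 1: A distinguished point for each pattern.** Choose $t_i<t_i^-<t_i^+$ so close to $t_i$ that, for every attained pattern $v$, the closed set
$$
X_v=\{\theta:\ F_i(\theta)\le t_i^-\text{ if }v_i=0,\quad F_i(\theta)\ge t_i^+\text{ if }v_i=1\}
$$
is nonempty. Any $P+1$ of the $F_i$ define a locally Lipschitz map $\mathbb R^P\to\mathbb R^{P+1}$, whose image is null. For a generic choice of thresholds, therefore, no $\theta$ satisfies more than $P$ of the $2M$ equations $F_i=t_i^\pm$.

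Almost every point has a unique nearest point in a given closed set. Fix $\theta_0$ with a unique nearest point $\theta_v$ in every $X_v$. The sets $X_v$ are disjoint, so the points $\theta_v$ are distinct.

**Step 2: Counting labels.** Label $\theta_v$ by the set $J$ of equations it satisfies, together with the signs in $\{-,0,+\}$ of all hidden preactivations at the inputs occurring in $J$. There are at most $(2M+1)^P$ choices of $J$, and for each there are at most $3^{PWL}$ choices of signs.

For a second bound, recall that $m\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $(8eDm/P)^P$ sign vectors [22, 23]. Once the signs in earlier layers are fixed, the next layer consists of at most $PW$ polynomials of degree at most $L$. This gives at most $(8eWL)^{PL}$ choices. The smaller of the two bounds is at most $\exp(CPL\ell)$.

**Step 3: Counting points with one label.** The label assigns a polynomial of degree at most $L+1$ to each of its preactivations and equations. Let $Q$ be the sum of squares of those that the label requires to vanish.

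By induction over the layers, a zero of $Q$ close to $\theta_v$ has the same signs as $\theta_v$ and satisfies the equations in $J$. The other constraints are strict at $\theta_v$, so this zero lies in $X_v$. Thus $\theta_v$ is a strict local minimizer of $|\theta-\theta_0|^2$ on $\{Q=0\}$.

Surround the points with this label by small disjoint balls. By compactness, for large $\lambda$ the polynomial $G=|\theta-\theta_0|^2+\lambda Q$ is larger on each boundary sphere than at its center. This persists after subtracting $\xi\cdot\theta$, where $\xi$ is a small regular value of $\nabla G$, supplied by Sard's theorem. Each ball then contains a nondegenerate solution of $\nabla G=\xi$. By Bézout's theorem there are at most $(2L+1)^P$ balls. ∎

**Proposition 3.2.** Let $\nu$ be any distribution on $\mathbb R^k$, and let $W\ge\max\{k,d\}$ and $R\ge1$. Suppose that distributions $\mu_1,\dots,\mu_N$ on $[-R,R]^d$, $N\ge2$, have pairwise distances at least $4\epsilon$. If each is within $\epsilon$ of some $(\phi_i)_\#\nu$ with $\phi_i\in\mathcal{NN}(W,L)$, then
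$$
\log N\le CW^2L\big(\log(R/\epsilon)+L\ell\big),\qquad C=C(A,a).
$$

*Proof.* For $i<j$, let $f=\int K(x,\cdot)\,d(\mu_i-\mu_j)(x)$. Then $|f|\le2$ and
$$
\mathbb E\big[f(\phi_i(Z))-f(\phi_j(Z))\big]\ge\|\mu_i-\mu_j\|^2-2\epsilon\|\mu_i-\mu_j\|\ge8\epsilon^2 .
$$
The difference inside the expectation therefore exceeds $4\epsilon^2$ with probability at least $\epsilon^2$. By a union bound, some set of $\lceil2\epsilon^{-2}\log N\rceil$ inputs contains such a point for every pair.

Cut $\mathbb R^d$ by coordinate hyperplanes at spacing $h$ between $-R'$ and $R'$. Each $f$ varies by at most $2A(\sqrt d\,h)^a$ on a bounded cell, and by at most $4A(R'-R)^{-a}$ on an unbounded cell. Both can be made at most $4\epsilon^2$ using $(2dR/\epsilon)^C$ hyperplanes.

The $N$ networks thus have distinct patterns on the chosen inputs and hyperplanes. Theorem 3.1 gives
$$
\log N\le P\log\log N+CP\log(2dR/\epsilon)+CPL\ell .
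$$
To finish, use $P\log\log N\le\frac12\log N+P\log(2P)$, together with $P\le CW^2L$ and $\log(2dP)\le CL\ell$. ∎

## 4 Approximation of Distributions with Large Supports

The first theorem shows how far (1.1) can be improved.

**Theorem 4.1.** For every source on $\mathbb R^k$ and all $W,L$,
$$
\mathcal E(\mathbb R^d)\ge\tfrac12\sqrt{d/P}.
$$
For every fixed absolutely continuous source on $\mathbb R$ and fixed $d$,
$$
\lim_{\min\{W,L\}\to\infty}\sqrt{W^2L}\ \mathcal E(\mathbb R^d)=\frac{\sqrt d}2 .
$$

In particular, a generator that comes within the sampling error $N^{-1/2}$ of every target needs at least $dN/4$ parameters, however deep it is. The next theorem shows how large the support must be for this obstruction to appear.

**Theorem 4.2.** Let $\nu$ be regular. There are $c,C$ depending only on $A,a,\nu$ such that, for $W\ge Cd$, $L\ge C$ and $R\ge(WL)^C$,
$$
\frac{c\,d}{W^2L}\min\Big\{1,\frac{\log R}{L\ell}\Big\}\le\mathcal E([-R,R]^d)^2\le\frac{C\,d}{W^2L}\min\Big\{1,\frac{\log R}{L\log(W/d)}\Big\}.
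$$
The lower bound holds for every source on $\mathbb R^k$ with $k\le W$.

For supports of polynomial radius, this improves (1.1) by a factor $\sqrt L$, up to logarithms.

### 4.1 Proof of the lower bound in Theorem 4.1

Let $m=\lfloor P/d\rfloor$ and $\eta>0$. The preimages of closed balls under networks in $\mathcal{NN}(W,L)$ form a semialgebraic family, and so have finite VC dimension [23]. By the uniform law of large numbers [25], some finite set $\mathcal Z$ meets every such preimage of $\nu$-measure greater than $\eta$.

Consider
$$
\mathcal T=\{(\phi(z_0),\dots,\phi(z_m)):\ \phi\in\mathcal{NN}(W,L),\ z_i\in\mathcal Z\}\subseteq\mathbb R^{d(m+1)} .
$$
This set is covered by finitely many polynomial images of $\mathbb R^P$. Since $P<d(m+1)$, each lies in a proper algebraic subset, so the closure of $\mathcal T$ is null. Choose distinct $x_1,\dots,x_{2m}\in\mathbb R^d$ such that no $m+1$ of them form a tuple in this closure.

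The set $\mathcal T$ is invariant under dilations. Hence there is $\rho>0$ such that, for every $R$ and $\phi$, the set $\phi(\mathcal Z)$ meets at most $m$ of the balls $B(Rx_i,R\rho)$.

Let $\mu_R$ be uniform on the points $Rx_i$. Given $\phi$, let $I$ index $m$ balls missed by $\phi(\mathcal Z)$. Each has $\phi_\#\nu$-measure at most $\eta$. For $f=\sum_{i\in I}K(Rx_i,\cdot)$, the decay of $K$ gives
$$
\|f\|^2=m+o(1),\qquad\int f\,d\mu_R=\tfrac12+o(1),\qquad\int f\,d\phi_\#\nu\le m\eta+o(1)
$$
as $R\to\infty$, uniformly in $\phi$. Thus $\mathcal E(\mathbb R^d)\ge(\frac12-m\eta)/\sqrt m$. Let $\eta\to0$. ∎

**Remark 4.3.** If $K\ge0$, one target is hard for all architectures. With $m=2^j$, the construction gives a measure $\mu_j$ that works for all the finitely many $(W,L)$ with $P\le2^jd$. Put $w_j=1/(j(j+1))$, and arrange that $\int f\,d\phi_\#\nu\le w_j/4$ and $\|f\|\le2\sqrt m$. Then $\mu=\sum_{j\ge1}w_j\mu_j$ has approximation error at least $c\sqrt{d/P}\,(\log P)^{-2}$ for all $W,L$.

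### 4.2 Proof of the upper bound in Theorem 4.1

We store the positions of the heaviest clusters as real numbers and their contents as bits. Fix a small $\eta>0$, and put
$$
m=\lfloor(1-\eta)W^2L/d\rfloor,\qquad n=\lceil m/\eta\rceil,\qquad\Lambda=\lceil m^{2/a}\rceil .
$$

**Step 1: Selecting clusters.** A randomly shifted grid of cubes of side $\Lambda$ separates $x$ from $y$ with probability at most $(d|x-y|/\Lambda)^a$. For some shift, the integral of $|K|$ against $\mu\otimes\mu$ over separated pairs is therefore at most $A(d/\Lambda)^a$.

Let $H$ be the union of the $m$ heaviest cubes, with lower corners $c_0,\dots,c_{m-1}$. Every other cube has mass at most $\mu(H)/m$, so
$$
\big\|\mu|_{H^c}\big\|^2\le\frac{\mu(H)(1-\mu(H))}m+O(m^{-2})\le\frac1{4m}+O(m^{-2}).\tag{4.1}
$$

**Step 2: Discretizing the source.** The distribution function of $\nu$ is uniformly within $1/n$ of a function $F$ as in (F1) with $o(n)$ breakpoints. To see this, write the density as a compactly supported step function plus a remainder of $L^1$ norm at most $\delta$. The primitive of the remainder can be interpolated to accuracy $1/n$ with $\delta n+1$ knots, and $\delta$ is arbitrary.

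Put $J=\lfloor nF(Z)\rfloor+1\in\{0,\dots,n+2\}$. Then $w_j:=\mathbb P(J=j)\le3/n$, and $J$ is computed in $o(L)$ layers. Choose $j_0$ with $|\sum_{j<j_0}w_j-\mu(H)|\le3/n$. By (1.2), there are $X_j\in H$ such that
$$
\Big\|\mu|_H-\sum_{j<j_0}w_j\delta_{X_j}\Big\|\le\sqrt{3/n}+3/n.\tag{4.2}
$$

**Step 3: Storing the atoms.** Write $X_j=c_{i(j)}+y_j$ with $y_j\in[0,\Lambda)^d$. Rounding $y_j$ to $\Lambda^{-1}\mathbb Z^d$ costs $O(m^{-2})$. For $j\ge j_0$, set $i(j)=0$ and $y_j=0$.

The entries of $(i(j),\Lambda y_j)$ have $O(\log(WL))$ bits, and $L\log W/\log(WL)\to\infty$. Lemma 2.2 therefore computes them from $J$ in $\eta L/4$ layers. Lemma 2.1 then computes $c_{i(J)}$ with width $W-O(d)$ and depth $(1-\eta/2)L$. The remaining neurons carry $Z$, $J$ and $y_J$.

**Step 4: Dispersing the remaining mass.** Output
$$
c_{i(J)}+y_J+\lambda Z\,1_{\{J\ge j_0\}}\,e,
$$
where $e$ is a unit vector. Since $\nu$ has no atoms and $K$ decays, the part of the output law coming from $\{J\ge j_0\}$ has norm tending to zero as $\lambda\to\infty$. By (4.1) and (4.2),
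$$
\limsup\sqrt m\,\mathcal E(\mathbb R^d)\le\tfrac12+\sqrt{3\eta}.
$$
Let $\eta\to0$. Since $P\sim W^2L$, this matches the lower bound. ∎

### 4.3 Proof of Theorem 4.2

By (1.2), every target is within $n^{-1/2}$ of a distribution on $n$ points of its support. The upper bound follows from Proposition 2.4 with $\epsilon=1/R$ and the largest admissible $n$.

For the lower bound, take a large constant $C_1$ and put
$$
n=\Big\lceil C_1\frac{W^2L}d\Big(1+\frac{L\ell}{\log R}\Big)\Big\rceil .
$$
Since $R\ge(WL)^C$, we may assume $AR^{-a/2}\le1/(4n)$. We may also assume that $\sqrt R\,\mathbb Z^d\cap[-R,R]^d$ contains $n$ disjoint groups of $q\ge4R^{d/4}$ points.

Consider selections of one point from each group. A greedy choice gives $N\ge q^n/(2^nq^{n/2})$ selections, any two differing in at least $n/2$ groups. Thus $\log N\ge\frac18nd\log R$. The corresponding uniform distributions have squared distances at least
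$$
\frac1n\big(1-2nAR^{-a/2}\big)\ge\frac1{2n}.
$$
If $\mathcal E([-R,R]^d)<1/(4\sqrt{2n})$, Proposition 3.2 gives $nd\log R\le CW^2L(\log R+L\ell)$. This is false for large $C_1$. ∎

## 5 Approximation of Distributions on the Unit Cube

On a fixed domain, the smoothness of the kernel determines the rate. In this section $\mathcal E=\mathcal E([0,1]^d)$, and constants may depend on $d$, $K$ and $\nu$. We denote the two storage capacities by
$$
U=W^2L,\qquad S=W^2L^2\log W,
$$
and put $S'=W^2L^2\ell$.

**Theorem 5.1.** Let $\nu$ be regular, $W,L\ge C$ and $\ell\asymp\log W$.

1. For the Gaussian kernel, $\ \log(1/\mathcal E)\asymp U^{1/d}\log U+S^{1/(d+1)}(\log S)^{d/(d+1)}$.
2. For the inverse multiquadric kernel, $\ \log(1/\mathcal E)\asymp U^{1/d}+S^{1/(d+1)}$.
3. For the Matérn kernel of order $s$, $\ \mathcal E\asymp S^{-s/d}$.

Without the condition on $\ell$, the upper bounds on $\mathcal E$ remain valid, and the lower bounds hold with $S'$ in place of $S$. The lower bounds apply to every source on $\mathbb R^k$ with $k\le W$.

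When $L\le W^{O(1)}$, the Gaussian rate reads
$$
\log(1/\mathcal E)\asymp\big[(W^2L)^{1/d}+(W^2L^2)^{1/(d+1)}\big]\log W .
$$
It depends only on the number of parameters until $L^{d-1}\asymp W^2$, and depth gives an additional gain beyond that point.

### 5.1 Bounds in terms of Kolmogorov widths

Let
$$
\tau_n=\inf_{\dim V\le n}\ \sup_{x\in[0,1]^d}\mathrm{dist}(K(x,\cdot),V),\qquad b_n=\log(nWL/\tau_n),
$$
where $V$ ranges over linear subspaces of the reproducing kernel Hilbert space.

**Lemma 5.2.** Suppose $\tau_n>0$. If $n\le c(U+S/b_n)$, then $\mathcal E\le5\tau_n$. If $n\ge CU$, then
$$
\mathcal E\ge c\,\frac{\tau_n}{\sqrt n}\exp\Big(-C\,\frac{Ub_n+S'}n\Big).
$$

*Proof.* Take $V$ with supremum at most $2\tau_n$. By Carathéodory's theorem, the projection of a target onto $V$ is matched by a distribution on $n+1$ points. The two are within $4\tau_n$, and Proposition 2.4 gives the first claim.

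Next choose $x_0,\dots,x_n$ successively, with each $K(x_j,\cdot)$ at distance at least $\tau_n$ from the span of its predecessors. The distributions on these points form a simplex of volume at least $\tau_n^n/n!$. An $n$-dimensional ball of radius $4\epsilon$ has volume at most $(C\epsilon/\sqrt n)^n$. For $u>0$ and $\epsilon=c\tau_nn^{-1/2}e^{-u}$, the simplex therefore contains at least $e^{nu}$ points that are $4\epsilon$-separated.

If $\mathcal E<\epsilon$, Proposition 3.2 gives $nu\le CU(b_n+u)+CS'$. For $n\ge2CU$, this forces $u\le2C(Ub_n+S')/n$. ∎

The following width estimates are of a standard type. We include a proof.

**Lemma 5.3.** For large $n$, the Gaussian kernel has $\log(1/\tau_n)\asymp n^{1/d}\log n$, the inverse multiquadric kernel has $\log(1/\tau_n)\asymp n^{1/d}$, and the Matérn kernel has $\tau_n\gtrsim n^{1/2-s/d}$.

*Proof.* Identify $K(x,\cdot)$ with $e^{i\xi\cdot x}\in L^2(\rho)$, where $\rho$ is the spectral density. For the Gaussian kernel, $\rho$ is the law of a standard normal vector $G$. For the inverse multiquadric kernel, it is the law of $G_0G$, with $G_0$ an independent standard normal scalar. In that case, restricting to $G_0^2\in[1+|\xi|,2+|\xi|]$ shows that $\rho(\xi)\ge ce^{-C|\xi|}$.

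*Upper bounds.* Expand $e^{i\xi\cdot x}$ to order $N-1$ about the nearest point $x_0$ of a fixed fine grid. The expansions lie in a space of dimension $O(N^d)$, and the remainder is at most $(|\xi||x-x_0|)^N/N!$. The $L^2(\rho)$ norm of $|\xi|^N$ is at most $(CN)^{N/2}$ and $(CN)^N$ for the two kernels. The errors are therefore at most $N^{-cN}$ and $2^{-N}$.

*Lower bounds.* Let $N=\lceil(2n)^{1/d}\rceil$, and let $\lambda$ be the least eigenvalue of the Gram matrix on $N^{-1}\{0,\dots,N-1\}^d$. The squared distances of these $N^d$ vectors from any $n$-dimensional space sum to at least $(N^d-n)\lambda$. Hence $\tau_n^2\ge\lambda/2$.

The Gram form at a vector $v$ is $\int|p(e^{i\xi/N})|^2\rho(\xi)\,d\xi$, where $p$ has coefficients $v$ and degree less than $N$ in each variable. Parseval's identity gives
$$
\lambda\ge(2\pi N)^d\inf_{[-\pi N,\pi N]^d}\rho,
$$
which settles the inverse multiquadric and Matérn cases.

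For the Gaussian case, take $\xi_0\in[0,1/N]^d$ and interpolate $p$ at the nodes $e^{i(\xi_0+j/N)/N}$, $j\in\{0,\dots,N-1\}^d$. In each coordinate these are at least $1/(2N^2)$ apart. Lagrange's formula bounds $|v|$ by $(4N^2)^{dN}$ times the sum of $|p|$ at the nodes. Integrating over $\xi_0$ gives $|v|\le N^{CN}\int_{[0,1]^d}|p(e^{i\xi/N})|\,d\xi$, so $\lambda\ge N^{-CN}$. ∎

### 5.2 Approximation by a shared codebook

For Matérn kernels, storing atoms individually loses a logarithm. We avoid this by describing local pieces of the target through a shared codebook. The low-order moments must then be corrected while keeping the measure positive.

Put $t=s/d>1/2$, and let $\Pi$ be the polynomials of degree less than $s$. For a signed measure $\lambda$ on a cube $Q$, let $\|\lambda\|_Q$ be its norm after rescaling $Q$ to the unit cube. We use three classical facts.

- If the cubes $Q\subseteq[0,1]^d$ have disjoint interiors and each $\lambda_Q$ annihilates $\Pi$, then
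$$
\Big\|\sum_Q\lambda_Q\Big\|^2\lesssim\sum_Q|Q|^{2t-1}\|\lambda_Q\|_Q^2.\tag{5.1}
$$
Indeed, the reproducing kernel Hilbert space is $H^s(\mathbb R^d)$, and the Bramble–Hilbert lemma [28] gives $|\int f\,d\lambda_Q|\lesssim\|\lambda_Q\|_Q|Q|^{t-1/2}|f|_{H^s(Q)}$. Apply Cauchy–Schwarz.
- The distributions on the unit cube have a $q^{-t}$-net of size $e^{Cq}$ in MMD. This is the entropy bound for $H^s\hookrightarrow C([0,1]^d)$ [26], transferred to the adjoint by duality of entropy [27].
- If $p\in\Pi$ has $\max_B|p|=1$ on a cube $B$, then $|\{x\in B:|p(x)|\le u\}|\le Cu^{1/s}|B|$ for $0<u\le1$. This is the Remez inequality [29].

**Lemma 5.4.** Let $n$ be a large power of $2^d$, and let $2\le q\le\log n$. There is a family of at most $e^{Cq}$ codewords, each an empirical distribution of $\lceil q^C\rceil$ points in the unit cube, with the following property. Every distribution $\mu$ on the unit cube is within $C(nq)^{-t}$ of a mixture of $O(n)$ components. Each component is a point mass in the unit cube, or a codeword rescaled to a dyadic cube of volume at least $n^{-2}$.

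*Proof.* Let $\theta=q^{-\kappa}$, with $\kappa$ a large constant chosen last. Classify distributions by a nearest point of the net and by their $\Pi$-moments to accuracy $c\theta^2$. There are at most $e^{Cq}$ classes. Pick one member of each and replace it by a sufficiently large empirical distribution. Then every distribution $\lambda$ on the unit cube has a codeword $\omega$ with
$$
\|\lambda-\omega\|\le Cq^{-t},\qquad\Big|\int p\,d(\lambda-\omega)\Big|\le\theta^2\max_{[0,1]^d}|p|\quad(p\in\Pi).\tag{5.2}
$$

**Step 1: An adaptive partition.** As in [26], start from the $n$ dyadic cubes of volume $1/n$, and repeatedly split any cube for which
$$
e_Q:=|Q|^{t-1/2}\mu(Q)>n^{-t-1/2}.
$$
At most $n2^{-jd(t-1/2)}$ cubes are split in generation $j$. The final partition therefore has $O(n)$ cubes, and $\sum e_Q^2\lesssim n^{-2t}$.

Call a cube *significant* if $e_Q\ge q^{-t}n^{-t-1/2}$ and $\mu(Q)\le q^{2t}/n$. Such a cube satisfies
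$$
q^{-C_1}/n\le|Q|\le1/n,\qquad q^{-t}|Q|\le\mu(Q)\le q^{C_1}|Q|,\tag{5.3}
$$
where $C_1$ depends only on $t$. Divide the unit cube into dyadic *blocks* of volume $\Gamma/n$, where $\Gamma\asymp q^{C_2}$ and $C_2$ is large. Call a block *rich* if it contains at least $q^{-2t}\Gamma$ significant cubes. Select the significant cubes in rich blocks.

All but at most $2nq^{-2t}$ unselected cubes have $e_Q<q^{-t}n^{-t-1/2}$. Thus $\sum e_Q^2\lesssim(nq)^{-2t}$ over the unselected cubes. On each of them, replace $\mu$ by $O(1)$ atoms with the same $\Pi$-moments. By (5.1), this costs $O((nq)^{-t})$.

**Step 2: Correcting moments on rich blocks.** Let $B$ be rich, let $D$ be the union of its selected cubes, and put $\mu_B=\mu|_D$. By (5.3), $|D|\ge q^{-2t-C_1}|B|$.

Suppose $p\in\Pi$ is nonnegative on $B$ with maximum one. The Remez inequality gives $\int_Dp\ge q^{-C}|B|$, with $C$ independent of $C_2$. The oscillation of $p$ on each selected cube is $O(\Gamma^{-1/d})$. For large $C_2$, (5.3) therefore yields
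$$
\int p\,d\mu_B\ge q^{-t}\Big(\int_Dp-C\Gamma^{-1/d}|B|\Big)\ge q^{-C_3}\mu(D).\tag{5.4}
$$

For each selected $Q\subseteq B$, let $\omega_Q$ be the rescaled codeword for $\mu(\cdot\,|\,Q)$, and put $\tilde\mu_B=\sum_Q\mu(Q)\omega_Q$. If $\kappa\ge C_3$, then (5.2) and (5.4) give
$$
\int p\,d\big(\mu_B-(1-\theta)\tilde\mu_B\big)\ge(\theta q^{-C_3}-\theta^2)\mu(D)\ge0 .
$$
The cone generated by point evaluations on $\overline B$ is closed, since $1\in\Pi$. By separation and Carathéodory's theorem, this functional on $\Pi$ is represented by a positive measure $\alpha_B$ with $O(1)$ atoms in $\overline B$. Its mass is $\theta\mu(D)$. Replace $\mu_B$ by $\gamma_B=(1-\theta)\tilde\mu_B+\alpha_B$.

**Step 3: Estimating the error.** By (5.2) and Hahn–Banach, there is a signed measure $\pi_Q$ on $\overline Q$, of variation at most $\theta^2\mu(Q)$, with the same $\Pi$-moments as $\mu|_Q-\mu(Q)\omega_Q$. Write
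$$
\mu_B-\gamma_B=\sum_Q\big[\mu|_Q-\mu(Q)\omega_Q-\pi_Q\big]+\Big[\sum_Q\pi_Q+\theta\tilde\mu_B-\alpha_B\Big].
$$
Every bracket annihilates $\Pi$. A bracket of the first kind has $\|\cdot\|_Q\le Cq^{-t}\mu(Q)$, so by (5.1) these contribute $O((nq)^{-t})$ in total. The last bracket has variation at most $3\theta q^{C_1}|B|$. Applying (5.1) to the blocks bounds the total contribution of these by $C\theta q^{C_1}(\Gamma/n)^t$. This is $O((nq)^{-t})$ for large $\kappa$. ∎

### 5.3 Proof of Theorem 5.1

Put $n_*=U+(S/\log S)^{d/(d+1)}$ for the Gaussian kernel, and $n_*=U+S^{d/(d+1)}$ for the inverse multiquadric kernel. For $n\gtrsim U$, Lemma 5.3 gives $b_n\asymp\log(1/\tau_n)$, of order $n^{1/d}\log n$ and $n^{1/d}$ respectively.

The first part of Lemma 5.2 applies with $n=\lfloor cn_*\rfloor$, and gives $\log(1/\mathcal E)\gtrsim b_n$. Now define $n_*$ with $S'$ in place of $S$, and take $n=\lceil Cn_*\rceil$. Then $S'/n\lesssim b_n$, so the second part gives $\log(1/\mathcal E)\lesssim b_n$. This proves assertions 1 and 2.

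For the Matérn lower bound, take $n=\lceil CS'\rceil$. Then $Ub_n\lesssim U\log(WL)\lesssim S'$, so $\mathcal E\gtrsim\tau_n/\sqrt n\gtrsim(S')^{-s/d}$.

For the Matérn upper bound, apply Lemma 5.4 with $n\asymp S/\log(WL)$ and $q\asymp\log(WL)$, both with small constants. The codewords at all $O(\log n)$ scales then contain at most $cU$ points in total, so Lemma 2.1 can store them. We regard a point mass as one more codeword.

Each mixture component is specified by a codeword label and a translation. Round the translations to mesh $(WL)^{-C}$. Lemma 2.3, with $r=d+1$ and $b=O(\log(WL))$, samples the label and translation. Its extra uniform variable selects a point of the codeword, which we retrieve and translate. The error is $O((nq)^{-s/d}+(WL)^{-C})=O(S^{-s/d})$. ∎

## 6 Conclusions and Future Work

The bound (1.1) has the optimal order in width, depth and dimension, and its asymptotically best constant is $1/2$ for the standard kernels. Faster rates require a restriction on the target, and Theorems 4.2 and 5.1 give them for bounded supports. Three questions remain open.

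- **(Very deep networks)** Our upper bounds contain $\log W$, while our lower bounds contain $\min\{W,\log(WL)\}$. A logarithmic gap remains when the width is unbounded and the depth is superpolynomial in it.
- **(Constants)** The limit in Theorem 4.1 requires both $W$ and $L$ to grow. For the two analytic kernels, Theorem 5.1 determines $\log(1/\mathcal E)$ only up to a constant factor.
- **(Sources)** The upper bounds in Theorems 4.2 and 5.1 assume a regular source. We do not know the weakest condition under which they hold.
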